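# THE COST OF SIMULATING WHILE COLLECTING INPUT DATA: MINIMAX RATES FOR SMOOTH BLACK-BOX SIMULATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When input data are collected while a simulation runs, early replications use inaccurate input parameters, and moving-average estimators lose a fixed fraction of the $T$ available stages. This paper determines the order of the smallest possible worst-case loss. We assume bounded moments and a black-box simulator with smooth variances, whose mean responses have $\beta\ge3$ bounded derivatives. Loss is measured by the mean squared error of a performance difference, relative to having all data in advance. With a given allocation and a known deadline, the minimax number of lost stages has order $(\log T)^{\beta/(\beta-1)}$. If an estimate is due after every stage, the order is $T^{\beta/(3\beta-2)}$. If the allocation must be learned, for two designs and several sources with sensitivities bounded away from zero, it is $T^{\beta/(2\beta-1)}$. In a normal model with normal priors, the first rate also governs the expected opportunity cost of selecting among any fixed number of designs.

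## 1 INTRODUCTION

A simulation study needs field data to fit its input distributions and computing time to evaluate its designs. Both accumulate slowly. A hospital comparing staffing plans, for example, may need months of arrival records and months of replications. Doing the two jobs in parallel could halve the duration of the study. The difficulty is that each replication must then be run before the input parameter at which it should have been run is known.

Wang and Zhou (2023) formulate this problem for ranking and selection (R&S). They simulate at the current input estimate and average the outputs after dropping a fraction $\eta$ of them. Relative to having all data in advance, this multiplies the input variance and the simulation variance by

$$\lambda_{I,\eta}=\frac{2}{1-\eta}+\frac{2\eta\ln\eta}{(1-\eta)^2}>1\qquad\text{and}\qquad\lambda_{S,\eta}=\frac1{1-\eta},$$

respectively. They then optimize the allocation and $\eta$. For every $\eta$, the precision lost is worth a number of stages proportional to $T$.

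We ask how many stages must be lost when a procedure may choose its simulation inputs and combine its outputs in any way. For smooth black-box simulators and mean squared error, we prove matching upper and lower bounds.

| Requirement | Minimax order of lost stages |
|---|---|
| Given allocation, known deadline | $(\log T)^{\beta/(\beta-1)}$ |
| Given allocation, estimate after every stage | $T^{\beta/(3\beta-2)}$ |
| Learned allocation, two designs, several influential sources | $T^{\beta/(2\beta-1)}$ |

Simultaneity alone thus costs only a polylogarithmic number of stages. Maintaining accurate intermediate estimates costs polynomially many, and learning which data to collect costs more still.

The upper bounds use a rule that steers the average of the simulation inputs toward the final input estimate. The lower bounds share one mechanism. A nearly efficient procedure must simulate close to that estimate, so it learns little about the slope and curvature of the response.

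### 1.1 Literature Review

The decomposition of output variance into input and simulation components is classical (Cheng and Holland 1997). Wu and Zhou (2017) and Xu et al. (2020) divide a budget between data collection and subsequent simulation. Song and Kim (2025) study data collection under a Bayesian criterion. The moving-average estimator is due to Wu et al. (2022). The closest works are Wang and Zhou (2023) and its extension, Wang and Zhou (2025), which keeps all outputs and has variance factors $2$ and $1$. These two papers optimize the allocation for a prescribed estimator. To our knowledge, no earlier work determines the loss over all estimators and all choices of simulation inputs.

Several of our tools have precedents. Measuring inefficiency in additional observations is the deficiency of Hodges and Lehmann (1970). Spreading an accumulated error over the remaining periods appears in the pricing control of Jasin (2014). A logarithmic sum of squared design errors appears in Lai and Robbins (1979). Our pilot uses the bandwidth of Polyak and Tsybakov (1990) and a local polynomial fit similar to that of Belitser et al. (2012). The principle that low regret limits information underlies lower bounds in Shamir (2013) and Keskin and Zeevi (2014).

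## 2 PROBLEM STATEMENT

There are $K\ge2$ designs and $S\ge1$ input sources, with unknown parameter $\theta\in\mathbb R^S$. Fix a known integer $\beta\ge3$ and a known constant $L\ge15$.

**Assumption 1 (Input data)** The sources are independent. Source $s$ yields i.i.d. real observations with mean $\theta_s$, variance $\tau_s^2\ge1/L$, and sixth central moment at most $L$.

**Assumption 2 (Smooth black-box simulator)** Design $i$ can be simulated at any $q\in\mathbb R^S$. Each replication uses fresh randomness and reveals only its output. The output has mean $\mu_i(q)$, variance $\sigma_i^2(q)\ge1/L$, and fourth central moment at most $L$. The partial derivatives of $\mu_i$ of orders $1,\dots,\beta$, and those of $\sigma_i^2$ of orders $1$ and $2$, are bounded in absolute value by $L$.

An *instance* is a collection of data and output distributions satisfying these assumptions. In each stage a *procedure* collects data and runs replications. Its choices, including the input $q$ of each replication, may be randomized and may depend on everything observed in earlier stages.

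Throughout, $c$ and $C$ are positive constants depending only on $\beta,L,K,S$ and the stage-wise allocation or budgets. We write $x\asymp y$ if $cy\le x\le Cy$ for all large $T$.

### 2.1 The Cost of Simultaneous Operation

Let $\delta=\mu_1(\theta)-\mu_2(\theta)$ and $g=\nabla(\mu_1-\mu_2)(\theta)$. Suppose each stage provides $\bar n_s\ge1$ observations from source $s$ and $\bar m_i\ge1$ replications of design $i$. Define

$$V=\sum_{s=1}^S\frac{\tau_s^2g_s^2}{\bar n_s}+\frac{\sigma_1^2(\theta)}{\bar m_1}+\frac{\sigma_2^2(\theta)}{\bar m_2}.$$

The *data-first experiment* receives all $T$ stages of data in advance, runs every replication at their sample mean, and averages the outputs. Its mean squared error is $V/T+O(T^{-2})$, as Section 3.2 shows. The *regret* of a procedure with estimate $\hat\delta_T$ is

$$\mathcal R_T=\sup_{\text{instances}}T^2\left(\mathbb E(\hat\delta_T-\delta)^2-\frac VT\right).$$

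We have $c\le V\le C$, and $V/(T-d)-V/T\sim Vd/T^2$ for $d=o(T)$. Regret therefore counts lost stages, up to a constant factor. We consider three settings.

- **Setting A (Deadline).** The allocation is given, and one estimate is due at a known stage $T$.
- **Setting B (Anytime).** The allocation is given, and an estimate is due after every stage $t\ge2$.
- **Setting C (Learned allocation).** Here $K=2$, $S\ge2$, $T$ is known, and instances satisfy $|g_s|\ge1/L$ for all $s$. In each stage the procedure divides $T_I$ observations among the sources and $T_S$ replications among the designs. In the regret, $V$ is replaced by its minimum over real-valued allocations,

$$V^*=\frac{(\sum_s\tau_s|g_s|)^2}{T_I}+\frac{(\sigma_1(\theta)+\sigma_2(\theta))^2}{T_S}.$$

**Theorem 1 (Minimax regret)** Under Assumptions 1 and 2, with infima over all procedures,

1. in Setting A, $\ \inf\mathcal R_T\asymp(\log T)^{\beta/(\beta-1)}$;
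2. in Setting B, $\ \inf\max_{2\le t\le T}\mathcal R_t\asymp T^{\beta/(3\beta-2)}$, and one procedure attains this order for all $T$;
3. in Setting C, $\ \inf\mathcal R_T\asymp T^{\beta/(2\beta-1)}$.

**Remark 1.** All three rates are $o(T)$, so both variance factors can equal one at once. In Settings A and B our procedure does not depend on the pair being compared, and its guarantee holds for every pair of designs.

**Remark 2.** The lower bounds concern black-box access. They do not cover likelihood-ratio methods that inspect the variates inside a replication, such as the gradient estimator of Wang and Zhou (2023). The upper bounds also apply to a smooth simulator that accepts only inputs in a box, if $\theta$ lies in a known compact subset of its interior. One composes the simulator with a smooth map into the box that has bounded derivatives and is the identity near that subset.

### 2.2 Selecting the Best Design

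A selection $\hat\imath$ is judged by its probability of correct selection (PCS) or its expected opportunity cost $\mathrm{EOC}=\mathbb E[\max_i\mu_i(\theta)-\mu_{\hat\imath}(\theta)]$. Algorithm 1 below and the data-first experiment both select the design with the largest estimate.

In the *normal model*, data and outputs are normal with unit variance, and $\mu_i=a_i+\varphi_i$. The vectors $\theta$ and $a$ have independent standard normal priors, over which the EOC is averaged. The shapes $\varphi_i$ are unknown and satisfy the derivative bounds of Assumption 2.

Let $\mathrm{EOC}^*_T(\varphi)$ be the optimal EOC when $\varphi$ is known. In that case a replication at any input is equivalent to an observation of $a_i$ plus noise. Hence no experiment with the same sample sizes, run in any order, has a smaller EOC.

**Theorem 2 (Selection)** Consider Setting A and let $D=(\log T)^{\beta/(\beta-1)}$.

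1. On every instance with normal outputs whose variances do not depend on $q$, the PCS of Algorithm 1 is within $C\sqrt{D/T}$ of the PCS of the data-first experiment.
2. In the normal model, for each fixed $K\ge2$,
$$\inf_{\text{procedures}}\ \sup_\varphi\ T^2\left(\mathrm{EOC}_T(\varphi)-\mathrm{EOC}_T^*(\varphi)\right)\asymp D,$$
and Algorithm 1 attains this order.

Section 3 proves the upper bounds of Theorem 1, Section 4 its lower bounds, and Section 5 proves Theorem 2.

## 3 ALGORITHM

### 3.1 Parameter Estimation

A *pilot of size* $D\ge2\beta^S$ takes $2D$ stages. The first $D$ stages give a sample mean $\tilde\theta$ of the input data. The next $D$ stages simulate every design on the grid $\tilde\theta+h\{0,\dots,\beta-1\}^S$, as evenly as possible, where

$$h=D^{-1/(2\beta)}.\tag{1}$$

Interpolate the grid averages of design $i$ by a polynomial of degree at most $\beta-1$ in each variable. Let $\hat g_i$ and $\hat H_i$ be its gradient and Hessian at $\tilde\theta$, and set

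$$P_i(z)=\hat g_i^\top z+\tfrac12z^\top\hat H_iz.$$

**Lemma 1** We have $\mathbb E|\hat g_i-\nabla\mu_i(\theta)|^2\le CD^{-1+1/\beta}$ and $\mathbb E|\hat H_i-\nabla^2\mu_i(\theta)|^2\le CD^{-1+2/\beta}$.

*Proof.* Interpolation reproduces the Taylor polynomial of $\mu_i$ at $\tilde\theta$ of degree $\beta-1$. Each grid average differs from that polynomial by $O(h^\beta+D^{-1/2})=O(D^{-1/2})$ in $L^2$. A derivative of order $k$ of the interpolant at $\tilde\theta$ is a combination of the grid averages with coefficients $O(h^{-k})$. Its error is therefore $O(D^{-1/2}h^{-k})$. For $k=1,2$, moving from $\tilde\theta$ to $\theta$ adds $O(D^{-1/2})$, since $\beta\ge3$. □

### 3.2 Steering Approach: A Sequential Procedure

The remaining stages carry overlapping *rounds*. Round $t$ collects one stage of fresh data, whose vector of source means is $Y_t$, and simulates in the following stage. Let $\bar Y_t$ be the average of $Y_1,\dots,Y_t$. Given deterministic numbers $b_t\ge1$ with $b_{t+1}\ge b_t-1$, the simulation input of round $t$ is

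$$q_t=\bar Y_t-\frac1{b_t}\sum_{j<t}(q_j-\bar Y_t).\tag{2}$$

The sum is the total error of the past inputs, as judged by the current estimate. The rule offsets a fraction $1/b_t$ of it.

**Algorithm 1 (Steered simulation)**

1. Run a pilot of size $D$ to obtain $P_1,\dots,P_K$.
2. For $t=1,\dots,n$, collect $Y_t$ and compute $q_t$ by (2). While $Y_{t+1}$ is being collected, run $\bar m_i$ replications of each design $i$ at $q_t$. Call their average $\bar X_{i,t}$.
3. Return $\hat\mu_i=n^{-1}\sum_{t\le n}[\bar X_{i,t}-P_i(q_t-\bar Y_n)]$ and $\hat\delta=\hat\mu_1-\hat\mu_2$.

We also allow the pilot to be omitted, in which case $P_i=0$. A linear combination of the $Y_j$ whose coefficients sum to zero is called a *contrast*.

**Lemma 2** We have $q_t=\sum_{j\le t}w_{tj}Y_j$ for deterministic weights with $\sum_jw_{tj}=1$ and

$$v_t:=\sum_jw_{tj}^2\le\frac1t+\frac2{b_t}.$$

Moreover, $R_n=\sum_{t\le n}(q_t-\bar Y_n)$ is a contrast whose squared coefficients sum to at most $2(b_n-1)$.

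*Proof.* Let $U_t=\sum_{j<t}(q_j-\bar Y_t)$. Then $U_1=0$,

$$R_t=(1-1/b_t)U_t,\qquad U_{t+1}=R_t-\tfrac t{t+1}(Y_{t+1}-\bar Y_t).$$

Thus $U_t$ and $R_t$ are contrasts in $Y_1,\dots,Y_t$. Their coefficient vectors are orthogonal to those of $\bar Y_t$ and $Y_{t+1}$.

Let $\rho_t$ be the sum of squared coefficients of $U_t$. If $\rho_t\le2b_t$, then

$$\rho_{t+1}\le\frac{2(b_t-1)^2}{b_t}+1\le2\max\{b_t-1,1\}\le2b_{t+1}.$$

So $\rho_t\le2b_t$ for all $t$. The claims follow from $v_t=1/t+\rho_t/b_t^2$ and the formula for $R_t$. □

Let $J=\sum_{t\le n}v_t\ge1$. Let $e_1^2$ and $e_2^2$ be the largest mean squared errors of the $\hat g_i$ and of the $\hat H_i$. Both are at most $C$, with or without a pilot. Put

$$\mathcal E=J+\Big(\sum_{t\le n}v_t^{3/2}\Big)^2+e_1^2(b_n-1)+e_2^2J^2.$$

**Lemma 3** Let $\bar\xi=\bar Y_n-\theta$, and let $\bar\epsilon_i$ be the average simulation error of design $i$ over the $n$ rounds. Then

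$$\hat\mu_i=\mu_i(\theta)+\nabla\mu_i(\theta)^\top\bar\xi+\bar\epsilon_i+W_i/n,\qquad\mathbb EW_i^2\le C\mathcal E,\tag{3}$$

and

$$\left|n^2\,\mathbb E(\hat\delta-\delta)^2-nV\right|\le C\mathcal E.\tag{4}$$

Here $C$ does not depend on the allocation.

*Proof.* Write $\xi_j=Y_j-\theta$, $x_t=q_t-\theta$ and $z_t=q_t-\bar Y_n$. The sixth moments of $\xi_j$ are bounded uniformly in the allocation. Each $z_t$ is a contrast whose squared coefficients sum to $v_t-1/n$. By the Marcinkiewicz–Zygmund inequality, $x_t$ and $z_t$ are $O(\sqrt{v_t})$ in $L^6$, and $\bar\xi$ is $O(n^{-1/2})$ in $L^6$.

With $H_i=\nabla^2\mu_i(\theta)$, Taylor expansion at $\theta$ gives

$$W_i=(\nabla\mu_i(\theta)-\hat g_i)^\top R_n+\frac12\sum_tz_t^\top(H_i-\hat H_i)z_t+\sum_t\bar\xi^\top H_iz_t+\frac n2\bar\xi^\top H_i\bar\xi+O\Big(\sum_t|x_t|^3\Big).$$

The pilot is independent of the rounds. Up to constants, the five terms therefore have $L^2$ norms at most

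$$e_1\sqrt{b_n-1},\qquad e_2J,\qquad n^{-1/2}\sum_t\sqrt{v_t}\le\sqrt J,\qquad1,\qquad\sum_tv_t^{3/2}.$$

This proves (3).

For (4), let $f=\mu_1-\mu_2$, $P=P_1-P_2$, $W=W_1-W_2$, $\Lambda=ng^\top\bar\xi$ and $\Sigma_Y=\mathrm{Cov}(Y_1)$. Then

$$\Lambda+W=\sum_t[f(q_t)-f(\theta)-P(z_t)].$$

Expand $f$ around $q_t-w_{tj}\xi_j$, which is independent of $\xi_j$. Since $\nabla f$ is Lipschitz,

$$\mathbb E[\xi_jf(q_t)]=w_{tj}\Sigma_Y\,\mathbb E\nabla f(q_t)+O(w_{tj}^2).$$

Since $\mathbb Ex_t=0$ and third derivatives are bounded, $\mathbb E\nabla f(q_t)=g+O(v_t)$. Summing over $j$ gives $\mathbb E[\Lambda f(q_t)]=g^\top\Sigma_Yg+O(v_t)$.

The linear part of $P(z_t)$ is uncorrelated with $\Lambda$, because $z_t$ is a contrast. In the product of $\Lambda$ with the quadratic part, only terms with three equal indices have nonzero mean, and they total $O(v_t)$. As $\mathbb E\Lambda^2=ng^\top\Sigma_Yg$, we get $\mathbb E[\Lambda W]=O(J)$. Hence

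$$\mathbb E(\Lambda+W)^2=ng^\top\Sigma_Yg+O(\mathcal E).$$

Given the input data and the pilot, the simulation errors are independent and centered. They contribute $\sum_t\sum_{i=1,2}\mathbb E\sigma_i^2(q_t)/\bar m_i$. Finally $\mathbb E\sigma_i^2(q_t)=\sigma_i^2(\theta)+O(v_t)$, which gives (4). □

The same calculation covers the data-first experiment. There $q_t=\bar Y_n$, $R_n=0$, $J=1$ and $P_i=0$, so its regret is $O(1)$.

### 3.3 Tuning for the Three Settings

From now on $D$ denotes the rate in Theorem 1 for the setting under discussion, rounded up when it is a pilot size.

*Proof of the upper bounds in Theorem 1.*

**Setting A.** Take $n=T-2D-1$ and $b_t=n-t+1$. Then $b_n=1$, so the simulation inputs average exactly to $\bar Y_n$. Lemma 2 gives $J\le C\log T\le CD^{1-1/\beta}$ and $\sum_tv_t^{3/2}\le C$. By Lemma 1, $\mathcal E\le CD$. Since $T^2(V/n-V/T)\le CD$, (4) gives $\mathcal R_T\le CD$.

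If the pilot is omitted, the same choice of $b_t$ gives

$$\mathcal E\le C(1+\log n)^2.\tag{5}$$

**Setting B.** Take $b_t=t^{(2\beta-1)/(3\beta-2)}$. For each sufficiently large $k$, pause the rounds at stage $2^k$ and run a new pilot of size $\lceil2^{k\beta/(3\beta-2)}\rceil$. At each stage, report the estimate based on all completed rounds and the latest completed pilot, if there is one.

At a large stage $T$, that pilot has size of order $D$, and $n=T-O(D)$. The exponent in $b_t$ lies in $(2/3,1)$. Thus $\sum_tv_t^{3/2}\le C$, $J\le CD^{1-1/\beta}$ and $b_n\le D^{2-1/\beta}$. Again $\mathcal E\le CD$, and so $\mathcal R_T\le CD$. At each of the finitely many earlier stages $t\ge2$, the regret is bounded by (4).

**Setting C.** Run a pilot of size $D$ with $\bar n_s=\bar m_i=1$, which takes at most $2SD$ actual stages. Estimate $g$ by $\hat g_1-\hat g_2$. Estimate $\tau_s$ and $\sigma_i(\theta)$ by the sample standard deviations of the pilot data and of the outputs at $\tilde\theta$. Project the estimates of $|g_s|,\tau_s,\sigma_i(\theta)$ onto $[1/L,2L]$. All have mean squared error $O(D^{-1+1/\beta})$.

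The optimal shares are $p_s\propto\tau_s|g_s|$ for the sources, and proportional to $\sigma_i(\theta)$ for the designs. Group the remaining stages into blocks of length $\ell=\lceil T^{1/4}\rceil$. Divide the whole budget of each block according to the estimated shares, rounded in the same way in every block. For large $T$ the resulting shares $\tilde p_s$ are bounded away from zero, and

$$\sum_s\frac{p_s^2}{\tilde p_s}=1+\sum_s\frac{(p_s-\tilde p_s)^2}{\tilde p_s}.$$

The same identity holds for the designs. So the value $V_{\rm block}$ of $V$ at the block allocation satisfies

$$\ell\,\mathbb EV_{\rm block}\le V^*+C(D^{-1+1/\beta}+\ell^{-2}).$$

Now treat each block as one stage and apply the rule of Setting A with $P_i=0$. It runs $n$ rounds, where $n\ell=T-O(D)$. Applying (4) and (5) conditionally on the pilot gives

$$\mathcal R_T\le C\left(D+TD^{-1+1/\beta}+T\ell^{-2}+\ell^2\log^2T\right)\le CD,$$

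because $\beta/(2\beta-1)>1/2$. □

## 4 OPTIMALITY OF THE RATES

### 4.1 A Family of Hard Instances

Define $h$ by (1). Let all data and outputs be normal with unit variance. Let $\mu_i\equiv a_i$ for $i\ge2$ and $\mu_1=a_1+\varphi_\alpha$, where

$$\varphi_\alpha(q)=\gamma\sum_sq_s+\frac{\alpha_1\cos(k^\top q/h)+\alpha_2\sin(k^\top q/h)}{10\sqrt D}.$$

In Settings A and B, take $\gamma=0$ and $k=(1,0,\dots,0)$. In Setting C, take $\gamma=1$ and $k=(1,-1,0,\dots,0)$.

Give $\theta,a,\alpha$ independent standard normal priors, and write $\mathbb E_\alpha$ and $\mathbb P_\alpha$ for conditioning on $\alpha$. Call $\alpha$ *admissible* if $|\alpha|\le10$, which fails with probability $e^{-50}$. Since $h^\beta=D^{-1/2}$, an admissible $\alpha$ gives a valid instance for every $\theta$ and $a$ when $T$ is large. In Setting C these instances have $g_s\ge1/2$ and $\sum_sg_s=S$, so $V^*=S^2/T_I+4/T_S$.

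Fix any procedure. Let $\mathcal D$ be its history through stage $T$, including its randomization. Let $N_s$ and $M_i$ be the sample sizes, and put $N_s'=N_s+1$ and $M_i'=M_i+1$.

Sampling decisions depend only on the observed past, so the likelihood is a function of $\theta$ times a function of $(a,\alpha)$. Given $\mathcal D$, the $\theta_s$ are therefore independent normals with some means $\bar\theta_s$ and variances $1/N_s'$. They are independent of $(a,\alpha)$, which is also normal. Define

$$\nu=\mathbb E[\delta\mid\mathcal D,\alpha],\qquad\bar g_s=\mathbb E[g_s\mid\mathcal D,\alpha],\qquad p_s=\frac{N_s'}{\sum_jN_j'}.$$

Let $Z=T^2(\hat\delta_T-\nu)^2$ in Settings A and B. In Setting C, let $Z=T^2(\hat\delta_T-\nu)^2+T\sum_s(\bar g_s-Sp_s)^2$.

**Lemma 4** For every admissible $\alpha$, $\ \mathcal R_T\ge c\,\mathbb E_\alpha Z-C$.

*Proof.* Given $(\mathcal D,\alpha)$, Gaussian integration by parts shows that $\varphi_\alpha(\theta)$ and $\theta_s$ have covariance $\bar g_s/N_s'$. Bessel's inequality then gives

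$$\mathbb E[(\hat\delta_T-\delta)^2\mid\mathcal D,\alpha]\ge(\hat\delta_T-\nu)^2+\sum_s\frac{\bar g_s^2}{N_s'}+\frac1{M_1'}+\frac1{M_2'}.\tag{6}$$

With a given allocation, $\bar g_s^2\ge\mathbb E[g_s^2\mid\mathcal D,\alpha]-C/T$, since $g_s$ is Lipschitz in $\theta$. The last three terms of (6) thus total at least $\mathbb E[V\mid\mathcal D,\alpha]/T-C/T^2$. In Setting C,

$$\sum_s\frac{\bar g_s^2}{N_s'}=\frac{S^2+\sum_s(\bar g_s-Sp_s)^2/p_s}{TT_I+S},\qquad\frac1{M_1'}+\frac1{M_2'}\ge\frac4{TT_S+2}.$$

In either case, take expectations and bound the average over $(\theta,a)$ by the supremum over instances. □

To prove $\mathcal R_T\ge cD$, it now suffices to show that $Z\ge cD$ and $\alpha$ is admissible, jointly with probability at least $c$.

Let $q^{(r)}$ be the input of the $r$th replication of design 1, and define

$$\omega_r=\frac{k^\top(q^{(r)}-\bar\theta)}h,\qquad A=\sum_r(1-\cos\omega_r),\qquad B=\sum_r\sin\omega_r,\qquad\Gamma=\sqrt{A^2+B^2}.$$

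The observable quantity $\Gamma$ measures how far the inputs strayed from the final estimate. If it is large, the outputs cannot be corrected accurately. If it is small, the gradient cannot be learned.

**Lemma 5** Given $\mathcal D$, both $\nu$ and $\bar g_1$ are normal. For each $c_0>0$ there is $c>0$ such that, for large $T$, the following hold on $\{\min_sN_s\ge c_0T\}$:

1. If $\Gamma\ge c_0D$, then $\mathrm{Var}(\nu\mid\mathcal D)\ge cD/T^2$.
2. If $\Gamma\le D$, then $\mathrm{Var}(\bar g_1\mid\mathcal D)\ge cD^{-1+1/\beta}$.

*Proof.* Put $\varepsilon=1/(10\sqrt D)$. Rotate $\alpha$ through the $\mathcal D$-measurable angle $k^\top\bar\theta/h$. The oscillating part of $\varphi_\alpha(q)$ becomes $\varepsilon(\alpha_1'\cos\omega+\alpha_2'\sin\omega)$, with $\omega=k^\top(q-\bar\theta)/h$.

At $q=\theta$, the posterior mean of $\sin\omega$ is zero, and that of $\cos\omega$ is

$$\varrho=\exp\Big(-\sum_s\frac{k_s^2}{2h^2N_s'}\Big).$$

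Also $\mathbb E[a_1\mid\mathcal D,\alpha]=\sum_r(X_r-\varphi_\alpha(q^{(r)}))/M_1'$, where $X_r$ are the outputs of design 1. Up to $\mathcal D$-measurable additive terms, it follows that

$$M_1'\nu=\varepsilon\left[(A+M_1'\varrho-M_1)\alpha_1'-B\alpha_2'\right],\qquad\bar g_1=\varepsilon\varrho\,\alpha_2'/h.$$

On the stated event, $\varrho\to1$ and $|M_1'\varrho-M_1|\le Ch^{-2}=o(D)$.

The posterior precision matrix of $(a_1,\alpha_1',\alpha_2')$ is $Q=I+\sum_ru_ru_r^\top$, where $u_r=(1,\varepsilon\cos\omega_r,\varepsilon\sin\omega_r)$. A linear form with coefficient vector $l$ has variance $l^\top Q^{-1}l\ge(l^\top x)^2/x^\top Qx$ for every $x\neq0$.

Both $(1-\cos\omega)^2$ and $\sin^2\omega$ are at most $2(1-\cos\omega)$. Hence $x^\top Qx\le2+A/D$ for $x=(-\varepsilon,1,0)$ and for $x=(0,0,1)$. These two choices give

$$\mathrm{Var}(M_1'\nu\mid\mathcal D)\ge\frac{\max\{(A+o(D))^2,B^2\}}{100(2D+A)},\qquad\mathrm{Var}(\bar g_1\mid\mathcal D)\ge\frac{\varrho^2}{100h^2(2D+A)}.$$

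Both claims follow, since $A\le\Gamma\le\sqrt2\max\{A,|B|\}$ and $M_1'\le CT$. □

With a given allocation, Lemmas 4 and 5 also hold at every stage in $[T/2,T]$, with the same $D$ and $h$.

### 4.2 Proof of the Lower Bounds in Theorem 1

We use two facts about a normal variable $\omega$ with standard deviation $\sigma$. It lies at least $\sigma/2$ away from any fixed number with probability at least $1/2$. If $\sigma\le1$, summing its density over periods gives

$$\mathbb P(|\sin\omega|\le y)\le Cy/\sigma.\tag{7}$$

For a given allocation, let $\vartheta_t$ be the posterior mean of $\theta_1$ after stage $t$. For $u<v$, the increment $\vartheta_v-\vartheta_u$ is independent of the history through stage $u$. It is centered normal with variance $(\bar n_1u+1)^{-1}-(\bar n_1v+1)^{-1}$.

**Setting A.** For each $t\in[\sqrt T,T/2]$, consider the first replication of design 1 in stage $t+1$. Given the history through stage $t$, its angle $\omega_r$ is normal with standard deviation of order $1/(h\sqrt t)=o(1)$. For a small constant $x>0$, let $F_t$ be the event that $|\sin\omega_r|\le x/(h\sqrt t)$. By (7), $\mathbb P(F_t)\le Cx$.

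Let $G$ be the event that $\sum_t\mathbf 1(F_t)/t\le\frac12\sum_t1/t$, with sums over the same range of $t$. By Markov's inequality, for every event $E$,

$$\mathbb P(E\cap G^c)\le2\max_t\mathbb P(E\cap F_t),\tag{8}$$

and the same holds under $\mathbb P_\alpha$. In particular $\mathbb P(G)\ge1/2$ for small $x$. Since $1-\cos\omega\ge\frac12\sin^2\omega$, on $G$ we have

$$\Gamma\ge A\ge cx^2h^{-2}\log T=cx^2D.\tag{9}$$

Lemma 5(1) now gives $\mathbb P(Z\ge cD)\ge1/4>e^{-50}$, and Lemma 4 gives $\mathcal R_T\ge cD$.

**Setting B.** Let

$$\Phi_t=\sum_r\exp\big(\mathrm i(q_1^{(r)}-\vartheta_t)/h\big),$$

summed over the replications of design 1 through stage $t$. The value of $\Gamma$ at stage $t$ is $\Gamma_t=|\bar m_1t-\Phi_t|$.

We claim that, for a small constant $c_0\le1$ and large $T$, some $t\in[T/2,T]$ has $\mathbb P(\Gamma_t\ge c_0D)>0.01$. Lemmas 4 and 5(1) then give $\mathcal R_t\ge cD$. Suppose the claim fails. The constants $C$ below do not depend on $c_0$.

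Here $T=D^3h^4$. Let $\ell=\lceil D^2h^2\rceil=o(T)$. Pack $[T/2,T]$ with disjoint windows $(u,v]$ of $\ell$ stages, and choose one of them uniformly and independently.

On $\{\Gamma_T<c_0D\}$, the nonnegative terms $1-\cos((q_1^{(r)}-\vartheta_T)/h)$ sum to at most $c_0D$. So with probability at least $0.98$, their sum over the chosen window is at most $Cc_0D\ell/T$. With probability at least $0.99$, also $(\vartheta_T-\vartheta_v)^2\le C/T$.

We have $1-\cos(y+z)\le2(1-\cos y)+z^2$ and $h^{-2}=o(D)$. On these two events, therefore,

$$\sum_{r\in\text{window}}\Big(1-\cos\frac{q_1^{(r)}-\vartheta_v}h\Big)\le\frac{Cc_0D\ell}T.$$

The Cauchy–Schwarz inequality gives

$$\Big|\sum_{r\in\text{window}}\sin\frac{q_1^{(r)}-\vartheta_v}h\Big|\le C\ell\sqrt{c_0D/T}\le C\sqrt{c_0}\,D.$$

This sum of sines is the imaginary part of $\Phi_v-e^{-\mathrm i\Delta}\Phi_u$, where $\Delta=(\vartheta_v-\vartheta_u)/h$.

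With probability at least $0.98$, both $\Gamma_u$ and $\Gamma_v$ are below $c_0D$. Then $|\Phi_u|\ge T/4$ and $|\mathrm{Im}\,\Phi_v|\le c_0D$. Altogether, with probability at least $0.95$,

$$|\sin(\arg\Phi_u-\Delta)|\le C\sqrt{c_0}\,D/T.$$

However, given the window, $\Delta$ is independent of $\Phi_u$ and normal, with standard deviation of order $\sqrt\ell/(Th)\asymp D/T$. By (7), the last event has probability at most $C\sqrt{c_0}$. This is a contradiction for small $c_0$.

**Setting C.** Here $D^{-1+1/\beta}=D/T$. Each history falls in one of three cases.

- Some $p_s<1/(4S)$. Then $\bar g_s-Sp_s\ge1/4$ for admissible $\alpha$, so $Z\ge T/16\ge cD$.
- All $p_s\ge1/(4S)$ and $\Gamma\ge D$. By Lemma 5(1), $T^2(\hat\delta_T-\nu)^2\ge cD$ with conditional probability at least $1/2$.
- All $p_s\ge1/(4S)$ and $\Gamma<D$. Since $p_1$ is determined by $\mathcal D$, Lemma 5(2) gives $T(\bar g_1-Sp_1)^2\ge cD$ with conditional probability at least $1/2$.

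Thus, with probability at least $1/2-e^{-50}$, $\alpha$ is admissible and $Z\ge cD$. Lemma 4 completes the proof. □

## 5 SELECTION GUARANTEES

*Proof of Theorem 2(1).* Condition on all input data and on the pilot. The estimates of Algorithm 1 and of the data-first experiment are then normal vectors with independent components. Their variances are $\sigma_i^2/(\bar m_in)$ and $\sigma_i^2/(\bar m_iT)$, respectively.

Data averages over the $n$ rounds and over all $T$ stages differ by $O(\sqrt D/T)$ in $L^2$. By (3) and Taylor expansion, so do the two mean vectors. The expected total variation distance between the two normal laws is therefore at most $C(\sqrt{D/T}+D/T)$. □

*Proof of Theorem 2(2).* Let $\nu_i$ be the posterior mean of $\mu_i(\theta)$ given $\mathcal D$ when $\varphi$ is known. For every procedure,

$$\mathrm{EOC}_T(\varphi)-\mathrm{EOC}_T^*(\varphi)=\mathbb E\big[\max_i\nu_i-\nu_{\hat\imath}\big].\tag{10}$$

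**Upper bound.** Let $\tilde\epsilon_i$ and $\tilde\xi$ be the average simulation error and the average data error over all $T$ stages. The normal posterior formulas and Taylor expansion give

$$\nu_i=\frac{M_i}{M_i'}a_i+\tilde\epsilon_i+\varphi_i(\theta)+\nabla\varphi_i(\theta)^\top\tilde\xi+O_{L^2}(1/T),$$

where the remainder does not depend on $a$. Neither the inputs of Algorithm 1 nor the polynomials $P_i$ depend on $a$. By (3),

$$d_i:=\hat\mu_i-\nu_i=a_i/M_i'+d_i',$$

where $d_i'$ does not depend on $a$ and $\mathbb E(d_i')^2\le CD/T^2$. The right side of (10) is at most

$$\sum_{i\ne j}\mathbb E\Big[|\nu_i-\nu_j|\,\mathbf 1\{|\nu_i-\nu_j|\le|d_i'|+|d_j|+|a_i|/T\}\Big].$$

Condition on $\theta$, all noise variables, and all intercepts except $a_i$. Then $\nu_i-\nu_j$ is affine in $a_i$ with slope at least $1/2$. Integrating the normal density of $a_i$ over successive unit intervals bounds the conditional expectation by $C((d_i')^2+d_j^2+T^{-2})$. Hence (10) is at most $CD/T^2$.

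**Lower bound.** Use the family of Section 4.1 for Setting A, with the events $F_t$ and $G$ defined in Section 4.2. Put $\psi=\nu_1-\max_{j\ge2}\nu_j$. The loss in (10) is at least $|\psi|$ if design 1 is selected when $\psi<0$, or rejected when $\psi>0$. Note that $\psi-\nu$ is determined by $\mathcal D$.

*Step 1: near ties occur on $G$.* Let $0<y\le T^{-1/2}$. Write $\nu_1=\bar a_T+\bar\varphi(\vartheta_T)$, where $\bar a_t$ is the posterior mean of $a_1$ at stage $t$ given $\alpha$. Here $\bar\varphi$ is a Gaussian smoothing of $\varphi_\alpha$. For admissible $\alpha$ it is bounded by one and 1-Lipschitz.

Under $\mathbb P_\alpha$, the variable $\bar a_t$ is centered normal with variance in $[1/2,1]$. It is independent of the input data and of the other designs' outputs. Therefore

$$\mathbb P_\alpha(|\psi|\le4y)\le Cy\ \text{ for all }\alpha,\qquad\mathbb P_\alpha(|\psi|\le y)\ge cy\ \text{ for admissible }\alpha.\tag{11}$$

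Fix an admissible $\alpha$ and $t\in[\sqrt T,T/2]$. Condition on the history through stage $t$ and on all outputs of designs $2,\dots,K$. This determines

$$u=\bar a_t+\bar\varphi(\vartheta_t)-\max_{j\ge2}\nu_j.$$

The increments $\bar a_T-\bar a_t$ and $\zeta=\vartheta_T-\vartheta_t$ remain independent centered normals, with variances of order $1/t$. The conditional probability of $\{|\psi|\le y,\ \zeta\in d\zeta\}$ is thus at most

$$Cyt\exp\big(-ct(|u|-|\zeta|-y)_+^2-ct\zeta^2\big)\,d\zeta\le Cyt\exp(-c'tu^2-c't\zeta^2)\,d\zeta.$$

By (7), integrating over the values of $\zeta$ that produce $F_t$ gives at most $Cxy\sqrt t\,e^{-c'tu^2}$. Since $u$ has a bounded density,

$$\mathbb P_\alpha(|\psi|\le y,\ F_t)\le Cxy.$$

Choose $x$ small, independently of $y$. Then (8) and (11) give a constant $c_1>0$ such that

$$\mathbb P(G,\ |\alpha|\le7,\ |\psi|\le y)\ge c_1y.\tag{12}$$

*Step 2: near ties cannot be resolved.* By (9) and Lemma 5(1), we can take $y=c\sqrt D/T$ such that $\sigma^2:=\mathrm{Var}(\psi\mid\mathcal D)\ge y^2$ on $G$. Given $\mathcal D$, the vector $\alpha$ is normal with covariance at most $I$, and $\psi$ is affine in $\alpha$. On $G$, set

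$$d=\frac{3y\,\mathrm{Cov}(\alpha,\psi\mid\mathcal D)}{\sigma^2},\qquad\lambda=\frac{y\,(\psi-\mathbb E[\psi\mid\mathcal D])}{\sigma^2}.$$

Then $|d|\le3$. Replacing $\alpha$ by $\alpha\pm d$ changes $\psi$ by $\pm3y$, and multiplies the posterior density by $\exp(\mp3\lambda-9y^2/(2\sigma^2))$.

Apply the shift $-d$ where $\lambda>\lambda_0$ and the shift $+d$ where $\lambda<-\lambda_0$. This gives

$$\mathbb P(G,\ |\psi|\le y,\ |\lambda|>\lambda_0)\le2e^{9/2-3\lambda_0}\,\mathbb P(|\psi|\le4y).$$

By (11), the right side is at most $c_1y/2$ for a large constant $\lambda_0$. So the event in (12), intersected with $\{|\lambda|\le\lambda_0\}$, has probability at least $c_1y/2$.

On this intersection, shift $\alpha$ by $-d$ if $\hat\imath=1$ and by $+d$ otherwise. The shift is determined by $\mathcal D$ and reduces the posterior density by at most a constant factor. The image therefore has probability at least $cy$. On the image, $\alpha$ is admissible and the loss in (10) is at least $2y$. Hence some admissible $\alpha$ has excess EOC at least $cy^2\ge cD/T^2$. □
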